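\documentclass[12pt]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\PT}{\mathrm{P}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\OptP}{\mathrm{OptP}}
\newcommand{\BH}{\mathrm{BH}}
\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\Pol}{\mathrm{Pol}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\LexMin}{\mathit{LexMin}}
\newcommand{\MinVal}{\mathit{MinVal}}
\begin{document}

\title{The Complexity of Optimal Assignments\\ over Arbitrary Finite Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Let $S$ be a finite set of relations on a finite, linearly ordered domain. We show that computing the lexicographically smallest satisfying assignment of an $S$-formula is either possible in polynomial time or complete for $\OptP$ under metric reductions. We also study whether the last variable of this assignment has its value in a fixed set $T$. This problem is in $\PT$, or it is $\NP$- or $\coNP$-hard and solvable with parallel queries to $\NP$, or it is $\PT^{\NP}$-complete. All criteria are decidable. Reith and Vollmer proved the case of two elements, where the middle alternative does not arise. On larger domains, complete problems for $\Theta_2^p$ and for every level of the Boolean hierarchy occur. We do not subdivide the middle case, but show that doing so would involve the classification of promise constraint satisfaction problems.
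\end{abstract}

\section{Introduction}

Schaefer's theorem of 1978 \cite{Sch} describes the complexity of satisfiability for conjunctions of clauses taken from a fixed finite set $S$ of Boolean relations: the problem is in $\PT$ or $\NP$-complete. Twenty years later Reith and Vollmer \cite{RV} found a counterpart for optimization. They proved that the lexicographically smallest satisfying assignment can be computed in polynomial time if $S$ is $0$-valid, Horn, anti-Horn, bijunctive or affine, and that the task is otherwise complete for Krentel's class $\OptP$ \cite{Kre}. Along the same dividing line, deciding whether the last variable receives the value $1$ is in $\PT$ or $\PT^{\NP}$-complete.

In 2017 Bulatov \cite{Bul} and Zhuk \cite{Zhu} extended Schaefer's theorem to all finite domains. Lexicographic orders have been studied in that setting too. Freuder, Heffernan, Wallace and Wilson \cite{FHWW} developed search algorithms for lexicographically optimal solutions, and Schnoor and Schnoor \cite{SS} investigated the enumeration of solutions. We know of no classification of either problem of Reith and Vollmer beyond two elements.

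In this paper we treat both problems for every finite set $S$ of relations on a finite, linearly ordered domain. For the computation of the optimal assignment the dichotomy persists (Corollary~\ref{dich}). The criterion depends on the order of the domain, and it is neither tractability of $S$ nor tractability of $S$ with all constants. One has to add exactly those constants that occur in optimal assignments. Once this set is identified, the proof is a fairly short application of the theorem of Bulatov and Zhuk.

Most of the work concerns the question whether the last variable takes a value in a fixed set $T$. Here the Boolean dichotomy does not carry over, because the answer may depend on $\NP$-hard subproblems without depending on how they are solved. Our central result (Theorem~\ref{gap}) shows that the problem is either $\PT^{\NP}$-complete or needs no adaptive queries at all, so that it lies in $\Theta_2^p=\PT^{\NP}_{\parallel}$. We also characterize the polynomial-time cases, assuming $\PT\ne\NP$, and obtain a trichotomy with decidable criteria (Corollary~\ref{tri}).

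The middle case of the trichotomy is not a single complexity class. Complete problems for $\Theta_2^p$ and for all levels of the Boolean hierarchy occur. Moreover, unless the Boolean hierarchy collapses, a criterion for telling these apart would separate the tractable from the $\NP$-hard promise constraint satisfaction problems (Theorem~\ref{promise}).

Several tools come from earlier work. Our treatment of constants adapts that of Bulatov, Jeavons and Krokhin \cite{BJK}. Siggers operations chosen separately for each variable appear in work of Kolmogorov, Rol\'{\i}nek and Takhanov \cite{KRT}, and the shrinking of domains by polynomial maps goes back to Mar\'oti \cite{Mar}. Lemma~\ref{expo} is a version of the exponential construction of Guzm\'an-Pro and Martin \cite{GM}. Rothe \cite{Rot} used the hardness of a promise problem to obtain completeness in the Boolean hierarchy.

\section{Preliminaries}

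Throughout, $D$ is a nonempty finite linearly ordered set, and $S$ is a finite set of nonempty relations of positive arity on $D$. An \emph{$S$-formula} $\Phi$ consists of a nonempty, finite, linearly ordered set of variables and a conjunction of clauses $R(y_1,\dots,y_r)$ with $R\in S$. A variable need not occur in any clause. Satisfying assignments are called \emph{solutions} and are compared lexicographically. The smallest one is $\opt(\Phi)$. The satisfiability problem is $\SAT(S)$.

A \emph{polymorphism} of $S$ is an operation on $D$ that preserves every relation of $S$ when applied coordinatewise. Polymorphisms therefore map solutions to solutions. An operation $f$ is \emph{idempotent} if $f(c,\dots,c)=c$ for all $c$. A \emph{Siggers operation} is a $4$-ary operation, not necessarily idempotent, that satisfies
\[
\sigma(x,y,z,x)=\sigma(y,x,y,z).
\]
A \emph{clone} is a set of operations that contains the projections and is closed under composition. We use three results from the algebraic theory of satisfiability.

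\begin{proposition}[\cite{Bul,Zhu,BJK,Coh}]\label{csp}
If a finite set $S$ of relations on a finite domain has a Siggers polymorphism, then $\SAT(S)\in\PT$, and a solution of a satisfiable formula can be found in polynomial time. Otherwise $\SAT(S)$ is $\NP$-complete.
\end{proposition}

\begin{proposition}[\cite{Gei}]\label{galois}
A nonempty relation preserved by all polymorphisms of $S$ can be defined from $S$ by conjunction, equality and existential quantification.
\end{proposition}

\begin{proposition}[\cite{Tay,BJK,Sig,KMM}]\label{section}
Let $K$ be a clone of idempotent operations on a finite set that contains no Siggers operation. There are a subset $B$ preserved by $K$ and a surjection $\theta\colon B\to\{0,1\}$ such that every $F\in K$ has an index $i$ with
\[
\theta(F(b_1,\dots,b_n))=\theta(b_i)\qquad\text{for all }b_1,\dots,b_n\in B.
\]
\end{proposition}

The class $\Theta_2^p$ consists of the sets decidable in polynomial time with one round of parallel queries to $\NP$. Two rounds give the same class \cite{BuH}. The corresponding class of functions is $\FP^{\NP}_{\parallel}$. The $k$-th level $\BH_k$ of the Boolean hierarchy \cite{Cai} consists of the sets
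\[
\{x : x\in L_i \text{ for an odd number of indices } i\},
\]
where $L_1\supseteq\dots\supseteq L_k$ are in $\NP$. Hardness of decision problems refers to polynomial-time many-one reductions.

\begin{proposition}[\cite{Wag,Cai}]\label{wagner}
Consider lists $\varphi_1,\dots,\varphi_m$ of propositional formulae in which the satisfiable formulae come first. Deciding whether the number of satisfiable formulae is odd is $\Theta_2^p$-hard. For fixed $m$ it is $\BH_m$-hard.
\end{proposition}

\section{Minimization Problems and Optimal Values}

The class $\OptP$ consists of the functions obtained by minimizing or maximizing a polynomial-time function over strings of polynomial length. A \emph{metric reduction} from $f$ to $h$ is a pair $g_1,g_2\in\FP$ with $f(x)=g_1(h(g_2(x)),x)$. Hardness of functions refers to these reductions.

\begin{proposition}[\cite{Kre}]\label{krentel}
Computing $\opt(\varphi)$ for a satisfiable 3-CNF formula $\varphi$ is hard for $\OptP$ and for $\FP^{\NP}$. Deciding whether a given variable is true in $\opt(\varphi)$ is $\PT^{\NP}$-hard.
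\end{proposition}

The restriction to satisfiable 3-CNF formulae is harmless. Replace $\varphi(p_1,\dots,p_n)$ by $(\neg p_0\wedge\varphi)\vee(p_0\wedge\neg p_1\wedge\dots\wedge\neg p_n)$, put $p_0$ first, and put the auxiliary variables of the translation into 3-CNF last.

For fixed $S$ and $T\subseteq D$ we study the following problems.

\begin{quote}
\textsc{Problem:} $\LexMin(S)$\\
\textsc{Instance:} an $S$-formula $\Phi$\\
\textsc{Output:} $\opt(\Phi)$, or a special symbol if $\Phi$ is unsatisfiable
\end{quote}
\begin{quote}
\textsc{Problem:} $\MinVal(S,T)$\\
\textsc{Instance:} an $S$-formula $\Phi$ with last variable $z$\\
\textsc{Question:} Is $\Phi$ satisfiable with $\opt(\Phi)(z)\in T$?
\end{quote}

With the special symbol encoded as a large number, the first problem is in $\OptP$. The second is in $\PT^{\NP}$. Constants can be admitted by including singleton relations in $S$, and maximization is covered by reversing the order of $D$.

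In reductions to $\MinVal(S,T)$ we may ask about any variable $z$. Indeed, add a new last variable $z'$ and a copy of all clauses with $z$ replaced by $z'$. Then $s=\opt(\Phi)$ extends by $z'=s(z)$. It does not extend by a smaller value, since that value could replace $s(z)$ in $s$.

Let $C\subseteq D$ be the set of \emph{optimal values}, that is, of values occurring in $\opt(\Phi)$ for some satisfiable $S$-formula $\Phi$. Let $S^*$ be the set of relations on $C$ consisting of the restrictions of the relations in $S$, the singletons $\{c\}$ for $c\in C$, and equality.

\begin{lemma}\label{core}
\begin{enumerate}
\item The set $C$ is computable from $S$ and the order of $D$. There is a unary polymorphism $e$ of $S$ that maps $D$ onto $C$ and fixes $C$ pointwise.
\item From a satisfiable $S^*$-formula $\Psi$ one can compute in polynomial time a satisfiable $S$-formula $\Phi$ and a map $y\mapsto y'$ of variables such that $\opt(\Psi)(y)=\opt(\Phi)(y')$.
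\end{enumerate}
\end{lemma}

\begin{proof}
Build a list $c_1,\dots,c_m$ as follows. As long as possible, append an unlisted $d\in D$ such that $h(d)\ge d$ for every unary polymorphism $h$ that fixes the elements already listed. Let $C'$ be the set of listed elements. We claim:

\begin{quote}
$(*)$ If some variables of an $S$-formula are required to take given values in $C'$, then the smallest solution meeting these requirements, if there is one, uses only values in $C'$.
\end{quote}

Otherwise let $x$ be the first variable at which this solution $s$ leaves $C'$. Since the list cannot be extended, some unary polymorphism $h$ fixes $C'$ and lowers $s(x)$. Then $h\circ s$ is a smaller solution meeting the requirements, a contradiction.

Let $\Delta$ have variables $v_d$ for $d\in D$, and a clause $R(v_{d_1},\dots,v_{d_r})$ for every $R\in S$ and every $(d_1,\dots,d_r)\in R$. Its solutions are the unary polymorphisms. Let the order begin with $v_{c_1},\dots,v_{c_m}$. The identity is a solution, so by induction $\opt(\Delta)$ gives $v_{c_i}$ the value $c_i$. Together with $(*)$ this shows $C=C'$, and $e=\opt(\Delta)$ is as required.

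For the second part, read $\Psi$ over $D$ and conjoin $\Delta$. Place $v_{c_1},\dots,v_{c_m}$ first and the other variables of $\Delta$ last. Replace each clause $y=c$ by $y=v_c$. As $\Psi$ is satisfiable, the optimum still assigns $c_i$ to $v_{c_i}$. By $(*)$ it then assigns $\opt(\Psi)$ to the variables of $\Psi$. Finally, remove the equality clauses by merging each class of equal variables into its first member.
\qed
\end{proof}

An $S$-formula thus has the same optimum over $D$ as over $C$, and for hardness proofs it suffices to construct satisfiable $S^*$-formulae.

From now on $\Pol$ denotes the clone of polymorphisms of $S^*$. All its members are idempotent. A relation on $C$ is \emph{closed} if $\Pol$ preserves it. The set of solutions of an $S^*$-formula is closed, and so are its projections. By Proposition~\ref{galois} we may use any fixed nonempty closed relation in an $S^*$-formula. The auxiliary variables of its definition are placed after the variables of interest.

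\section{A Dichotomy Theorem for $\OptP$ on Finite Domains}

We begin with the easy case.

\begin{theorem}\label{easy}
If $S^*$ has a Siggers polymorphism, then $\LexMin(S)\in\FP$.
\end{theorem}

\begin{proof}
Read the input as an $S^*$-formula and test whether it is satisfiable. If it is, go through the variables in order and fix each to the least value of $C$ that keeps the formula satisfiable. Every test takes polynomial time by Proposition~\ref{csp}.
\qed
\end{proof}

For the hard case we need a way to represent truth values. If $f$ is $n$-ary and $\alpha\colon\{1,\dots,n\}\to\{1,\dots,m\}$, then the \emph{minor} $f^\alpha$ is given by $f^\alpha(x_1,\dots,x_m)=f(x_{\alpha(1)},\dots,x_{\alpha(n)})$. A \emph{selector} $\xi$ assigns to each $f\in\Pol$ one of its argument positions in such a way that $\xi(f^\alpha)=\alpha(\xi(f))$. (These are the minion homomorphisms to the projections in the sense of \cite{BBKO}.)

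Let $X$ be the set of binary operations in $\Pol$. We identify each with its table of values, so that $X$ is a closed relation whose coordinates are indexed by $C^2$. The following facts are standard. The proof of the second is Taylor's composition argument \cite{Tay}.

\begin{lemma}\label{sel}
\begin{enumerate}
\item If $S^*$ has no Siggers polymorphism, there is a selector.
\item For every selector $\xi$, every $n$-ary $k\in\Pol$ and all $f_1,\dots,f_n\in X$ we have $\xi(k(f_1,\dots,f_n))=\xi(f_{\xi(k)})$.
\item Selectors are determined by their restrictions to $X$, and the finitely many restrictions can be computed.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), take the index given by Proposition~\ref{section}.

For (2), define for $m$-ary $g\in\Pol$
\[
(k*g)(x_{11},\dots,x_{nm})=k\bigl(g(x_{11},\dots,x_{1m}),\dots,g(x_{n1},\dots,x_{nm})\bigr).
\]
By idempotence, $k$ and $g$ are the minors of $k*g$ under $(i,j)\mapsto i$ and $(i,j)\mapsto j$. Hence $\xi(k*g)=(\xi(k),\xi(g))$. Take $g=f_1*\dots*f_n$, so that $f_i=g^{\alpha_i}$ for suitable maps $\alpha_i$. Then $k(f_1,\dots,f_n)$ is the minor of $k*g$ under $(i,j)\mapsto\alpha_i(j)$. Its selected position is $\alpha_{\xi(k)}(\xi(g))=\xi(f_{\xi(k)})$.

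For (3), note that $\xi(f)=i$ exactly if $\xi$ maps the binary minor with $x$ in position $i$ and $y$ elsewhere to $1$. A map $X\to\{1,2\}$ extends to a selector if and only if, for each ternary $f\in\Pol$, exactly one of $f(x,y,y)$, $f(y,x,y)$, $f(y,y,x)$ is mapped to $1$. Necessity is clear. For sufficiency, let $f$ be $n$-ary, and consider the sets $I$ of positions for which the minor with $x$ on $I$ and $y$ elsewhere is mapped to $1$. This family contains exactly one part of every partition of the positions into three possibly empty parts. It is therefore an ultrafilter, and we let $\xi(f)$ be the position that generates it.
\qed
\end{proof}

By part (2), for every $R\subseteq\{1,2\}^r$ the relation
\begin{equation}\label{pre}
\{(f_1,\dots,f_r)\in X^r : (\xi(f_1),\dots,\xi(f_r))\in R\}
\end{equation}
is closed. Both values of $\xi$ occur on $X$, namely at the two projections.

\begin{theorem}\label{hard}
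If $S^*$ has no Siggers polymorphism, then $\LexMin(S)$ is $\OptP$-complete.
\end{theorem}

\begin{proof}
Fix a selector $\xi$ and an order of $C^2$. Let $f_0$ be the lexicographically least table in $X$. Say that $f\in X$ \emph{encodes} false if $\xi(f)=\xi(f_0)$, and true otherwise.

Let $\varphi$ be a satisfiable 3-CNF formula with variables $p_1<\dots<p_n$. Introduce blocks $F_1<\dots<F_n$ of $|C|^2$ variables each, and require every block to lie in $X$. For each clause of $\varphi$ impose the corresponding relation (\ref{pre}). Call the resulting $S^*$-formula $\Psi_\xi(\varphi)$.

Values of the blocks extend to a solution if and only if they encode a solution of $\varphi$. Suppose that the optimal values of $F_1,\dots,F_{i-1}$ encode the first $i-1$ bits of $\opt(\varphi)$. If $p_i$ can then be false, $F_i$ can take the least table $f_0$, and does so. Otherwise $F_i$ must encode true. By induction the optimum of $\Psi_\xi(\varphi)$ encodes $\opt(\varphi)$. Now apply Lemma~\ref{core} and Proposition~\ref{krentel}.
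\qed
\end{proof}

Composition with the map $e$ of Lemma~\ref{core}, on the outside or on the inside, translates the criterion back to $S$.

\begin{corollary}[Dichotomy Theorem for $\LexMin$]\label{dich}
If $S$ has a Siggers polymorphism $\sigma$ with $\sigma(c,c,c,c)=c$ for all optimal values $c$, then $\LexMin(S)\in\FP$. Otherwise $\LexMin(S)$ is $\OptP$-complete under metric reductions. The criterion is decidable.
\end{corollary}

For $D=\{0,1\}$ we have $C=\{0\}$ if $S$ is $0$-valid, and $C=D$ otherwise. In the latter case the criterion holds exactly for the Horn, anti-Horn, bijunctive and affine sets. This is the theorem of Reith and Vollmer.

\begin{example}
Let $S$ consist of the edge relation of the disjoint union of an edge, a loop and a triangle. Then $\SAT(S)$ is trivial, and it becomes $\NP$-complete when all constants are added. If the vertices are ordered as edge, loop, triangle, then bipartite components of the input go to the edge and all others to the loop. Hence $\LexMin(S)\in\FP$. If they are ordered as edge, triangle, loop, then $C=D$. Every idempotent polymorphism restricts to the triangle, which has no Siggers polymorphism. Hence $\LexMin(S)$ is $\OptP$-complete.
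\end{example}

\section{A Trichotomy Theorem for $\PT^{\NP}$}

We turn to $\MinVal(S,T)$. We first separate adaptive from parallel queries, and then identify the polynomial-time cases.

\subsection{Adaptive and Parallel Queries}

Starting from $\Lambda_0=\emptyset$, define
\begin{align*}
X_i&=\{f\in X : \xi(f)=1\text{ for all selectors }\xi,\ f(p,q)=p\text{ for all }(p,q)\in\Lambda_i\},\\
\Lambda_{i+1}&=\{(a,b)\in C^2 : f(a,b)\ge a\text{ and }f(b,a)\ge b\text{ for all }f\in X_i\}.
\end{align*}
The relations $\Lambda_i$ are symmetric and increase to a reflexive relation $\Lambda$, which is computable by Lemma~\ref{sel}. It need not be transitive. We call the operations in the limit of the sets $X_i$ \emph{dominant}. Two tuples are \emph{linked} if in every coordinate their entries form a pair in $\Lambda$. We say that $\Lambda$ \emph{splits} $T$ if it contains a pair $(a,b)$ with $a\in T$ and $b\notin T$.

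\begin{theorem}\label{gap}
If $\Lambda$ splits $T$, then $\MinVal(S,T)$ is $\PT^{\NP}$-complete. Otherwise $\MinVal(S,T)\in\Theta_2^p$.
\end{theorem}

The upper bound needs three lemmas. We use the following consequences of Lemma~\ref{sel}(2) and idempotence. The first projection is dominant. If $h,f,f_1,\dots,f_n$ are dominant and $k\in\Pol$, then $h(f(x,y),y)$ and $k(f_1,\dots,f_n)$ are dominant.

\begin{lemma}\label{link}
Let $U\subseteq C^n$ be nonempty and closed.
\begin{enumerate}
\item If $s=\min U$ and $w\in U$, then $\min\{f(w,s): f\text{ dominant}\}$ is linked with $s$.
\item Let $s,s'\in U$ agree before coordinate $i$, and let $(s_i,s_i')\in\Lambda$. If each of them is the least element of $U$ with its first $i$ coordinates, then they are linked.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that tuples $s,s'$ are linked whenever
\begin{equation}\label{two}
h(s,s')\ge s\quad\text{and}\quad h(s',s)\ge s'\qquad\text{for all dominant }h.
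\end{equation}
Suppose that the pairs before coordinate $j$ are in $\Lambda$. On those coordinates $h(s,s')$ agrees with $s$, and $h(s',s)$ agrees with $s'$. So (\ref{two}) gives $h(s_j,s'_j)\ge s_j$ and $h(s'_j,s_j)\ge s'_j$ for all dominant $h$. This means $(s_j,s'_j)\in\Lambda$.

In (1), let $s'=f(w,s)$ be the minimum. The first inequality of (\ref{two}) holds since $s=\min U$. The second holds since $h(f(x,y),y)$ is dominant. In (2), the tuples $h(s,s')$ and $h(s',s)$ have the same first $i$ coordinates as $s$ and $s'$ respectively, which again gives (\ref{two}).
\qed
\end{proof}

Write $b\prec a$ if $b<a$ and $f(a,b)=b$ for some dominant $f$. A solution $t$ of an $S^*$-formula is \emph{stable} if there is no variable $x$ and no solution that agrees with $t$ before $x$ and gives $x$ a value $b\prec t(x)$. The optimum is stable. Other stable solutions may exist, but they give the same answer.

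\begin{lemma}\label{stable}
Suppose that $\Lambda$ does not split $T$. If $t$ is a stable solution of $\Phi$ and $z$ is a variable, then $t(z)\in T$ if and only if $\opt(\Phi)(z)\in T$.
\end{lemma}

\begin{proof}
Let the variables be $x_1<\dots<x_n$, and let $t^{(i)}$ be the least solution that agrees with $t$ on $x_1,\dots,x_i$. Thus $t^{(0)}=\opt(\Phi)$ and $t^{(n)}=t$. Linked solutions give the same answer, so it suffices to join $t^{(i-1)}$ to $t^{(i)}$ by a chain of linked solutions.

Let $G_0$ be the closed set of values of $x_i$ in solutions that agree with $t$ before $x_i$, and put $a=t(x_i)$. Define
\[
b_j=\min G_j,\qquad G_{j+1}=\{f(a,b_j): f\text{ dominant}\}.
\]
The sets $G_j$ are closed, contain $a$, and decrease. By Lemma~\ref{link}(1), applied to $G_j$, we have $(b_j,b_{j+1})\in\Lambda$. Eventually $b_j=b_{j+1}=b$ for some $b$. Then $b\le a$, and $f(a,b)=b$ for a dominant $f$. Since $b\in G_0$ and $t$ is stable, $b=a$.

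For each $j$ take the least solution that agrees with $t$ before $x_i$ and has value $b_j$ at $x_i$. By Lemma~\ref{link}(2), these solutions form the required chain.
\qed
\end{proof}

It remains to certify that the optimum is stable. Suppose that every variable $y$ has a nonempty list $L_y\subseteq C$. An $n$-ary \emph{list operation} is a family $F$ of maps $F_y\colon L_y^n\to L_y$ such that, for each clause $R(y_1,\dots,y_r)$, the maps $F_{y_1},\dots,F_{y_r}$, applied to the respective coordinates, preserve $R\cap(L_{y_1}\times\dots\times L_{y_r})$.

\begin{lemma}\label{cert}
Let $s$ be the optimum of an $S^*$-formula, let $x$ be a variable, and let $b\prec s(x)$. Let $U$ be the set of solutions with value $b$ at $x$, and put $L_y=\{w(y):w\in U\}$. Assume that $U\ne\emptyset$ and that $s(y)\in L_y$ for all $y<x$. Then there is a list operation $\sigma$ such that every $\sigma_y$ is a Siggers operation and $\sigma_y(s(y),s(y),s(y),s(y))=s(y)$ for all $y<x$.
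\end{lemma}

\begin{proof}
Let $K$ be the set of list operations $F$ with $F_y(s(y),\dots,s(y))=s(y)$ for all $y<x$. It is closed under composition. Since $U$ is closed, every $k\in\Pol$ gives a member of $K$ by restriction to the lists.

\emph{Step 1: unary members of $K$.}
Choose a dominant $f$ with $f(s(x),b)=b$, and put
\[
\lambda_y(c)=f(s(y),c).
\]
For $w\in U$ we have $f(s,w)\in U$, so $\lambda_y$ maps $L_y$ into itself. The family $\lambda$ preserves the clauses because $s$ is a solution, and $\lambda_y(s(y))=s(y)$. Thus $\lambda\in K$.

For $w\in U$, Lemma~\ref{link}(1), applied to the set of all solutions, gives a dominant $g_w$ such that $g_w(w,s)$ is linked with $s$. Put
\[
\mu^w_y(c)=\lambda_y\bigl(g_w(w(y),c)\bigr).
\]
This family also preserves the lists and the clauses. Since $f$ is dominant and $g_w(w,s)$ is linked with $s$, we have $f(s,g_w(w,s))=s$. Hence $\mu^w\in K$.

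\emph{Step 2: minimal images.}
Choose a unary $\varepsilon\in K$ that minimizes $\sum_y|\varepsilon_y(L_y)|$. Passing to a power, assume $\varepsilon\varepsilon=\varepsilon$. Put $E_y=\varepsilon_y(L_y)$. For every unary $\kappa\in K$, minimality applied to $\varepsilon\kappa\varepsilon$ shows that $\varepsilon\kappa$ permutes each $E_y$. Choose $N\ge1$ such that $(\varepsilon\lambda)^N$ is the identity on each $E_y$, and let $\nu=(\varepsilon\lambda)^{N-1}\varepsilon$. Then:
\begin{itemize}
\item $\nu_y$ maps $L_y$ into $E_y$;
\item $\nu\lambda$ is the identity on each $E_y$;
\item $\nu\kappa$ permutes each $E_y$, for every unary $\kappa\in K$.
\end{itemize}

Let $K'$ consist of the restrictions to the sets $E_y$ of those members of $K$ that preserve every $E_y$ and are idempotent on it. We regard $K'$ as a clone on $\prod_yE_y$. If it contains a Siggers operation, then applying $\varepsilon$ to the four arguments yields the required $\sigma$. Assume that it does not.

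\emph{Step 3: a selector.}
Take $B$ and $\theta$ for $K'$ as in Proposition~\ref{section}, with $B$ minimal under inclusion. Choose a variable $y$ at which the elements of $B$ do not all agree. Fixing coordinate $y$ defines proper subsets of $B$, and these are preserved by $K'$ because of idempotence. By minimality $\theta$ is constant on each of them. So $\theta$ induces a surjection $\theta_y\colon B_y\to\{0,1\}$ on the projection $B_y\subseteq E_y$.

For $k\in\Pol$ let $k^*$ be the restriction of $\nu\lambda k$ to the sets $E_{y'}$, for all variables $y'$. By Step~2, $k^*\in K'$. Let $\xi(k)$ be the index that Proposition~\ref{section} assigns to $k^*$. The map $k\mapsto k^*$ commutes with minors, so $\xi$ is a selector.

\emph{Step 4: the contradiction.}
Take $q\in B_y$. By the definition of $L_y$ there is $w\in U$ with $w(y)=q$. Since $g_w$ is dominant, $\xi(g_w)=1$. Therefore the map
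\[
c\longmapsto (g_w^*)_y(q,c)=\nu_y(\mu^w_y(c))
\]
sends all of $B_y$ into the class of $q$ under $\theta_y$, which is a proper subset of $B_y$. But this map is injective on $E_y$, because $\mu^w\in K$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{gap}]
\emph{Case 1: $\Lambda$ does not split $T$.}
We first observe that, given lists and a list operation all of whose components are Siggers operations, one can decide in polynomial time whether there is a solution within the lists.

To see this, call a pair $(L,\sigma)$ a \emph{sort} if $\emptyset\ne L\subseteq C$ and $\sigma$ is a Siggers operation on $L$. Form the disjoint union of one copy of $L$ for each of the finitely many sorts. On this domain take each copy as a unary relation. Take also every nonempty restriction of a relation of $S^*$ to a tuple of sorts whose operations jointly preserve that restriction. This fixed finite language has a Siggers polymorphism: apply $\sigma$ if all four arguments belong to the same sort $(L,\sigma)$, and return a fixed element otherwise. The Siggers identity holds because its two sides involve the same elements. Our question is an instance of satisfiability for this language, unless some clause has no tuple within the lists. So Proposition~\ref{csp} applies.

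Now let $\Phi$ be the input, read over $C$, with last variable $z$. In one round of queries we compute, for all variables $x,y$ and all $b\in C$, the set
\[
L^{x,b}_y=\{w(y): w\text{ is a solution with }w(x)=b\}.
\]
We then ask one further query, which contains these lists. It asks whether there is a solution $t$ with $t(z)\in T$ such that, for every $x$ and every $b\prec t(x)$, one of the following holds.
\begin{enumerate}
\item[(a)] The lists $L^{x,b}_y$ are empty, or $t(y)\notin L^{x,b}_y$ for some $y<x$.
\item[(b)] For the lists $\{t(y)\}$ at $y<x$ and $L^{x,b}_y$ at $y\ge x$, there is a list operation consisting of Siggers operations, and there is no solution within these lists.
\end{enumerate}
This is an $\NP$ query. One guesses $t$ and the list operations, which have polynomial size, and checks the last condition of (b) by the observation above.

Every such $t$ is stable. So a positive answer implies $\opt(\Phi)(z)\in T$, by Lemma~\ref{stable}. Conversely, $t=\opt(\Phi)$ satisfies (a) or (b) for all $x$ and $b\prec t(x)$: if (a) fails, Lemma~\ref{cert} supplies the list operation, and optimality excludes a solution. Two rounds of queries therefore decide the problem.

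\emph{Case 2: $(a,b)\in\Lambda$ with $a\in T$ and $b\notin T$.}
There is at least one selector. Otherwise the second projection would lie in every $X_i$, and $\Lambda$ would be equality.

Let $\varphi$ be a satisfiable 3-CNF formula with a distinguished variable $p$. For each selector $\xi$ take a separate copy of the formula $\Psi_\xi(\varphi)$ from the proof of Theorem~\ref{hard}. After all their variables put a new block $g$, indexed by $C^2$. Order this block so that the pairs of $\Lambda_1$ come first, then those of $\Lambda_2\setminus\Lambda_1$, and so on. For each $\xi$, use a relation (\ref{pre}) to require that $g\in X$, and that $\xi(g)=1$ if and only if the block of $p$ in $\Psi_\xi(\varphi)$ encodes true.

The optima of the copies all encode the same value of $p$. They extend to a solution by taking a projection for $g$, so the optimum of the whole formula extends them.

Suppose $p$ is true in $\opt(\varphi)$. Then $g$ is the least member of $X$ with $\xi(g)=1$ for all $\xi$, and the first projection is a candidate. If $g$ agrees with the first projection on $\Lambda_i$, then $g\in X_i$. Hence $g(c,d)\ge c$ on $\Lambda_{i+1}$, and minimality gives equality there. By induction $g(a,b)=a$.

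Suppose $p$ is false. Then $\xi(g)=2$ for all $\xi$, and the second projection is a candidate. If $g$ agrees with it on $\Lambda_i$, then the operation $(x,y)\mapsto g(y,x)$ lies in $X_i$. Hence $g(c,d)\ge d$ on $\Lambda_{i+1}$, and the same induction gives $g(a,b)=b$.

So the variable $g(a,b)$ gets a value in $T$ exactly if $p$ is true. Lemma~\ref{core} and Proposition~\ref{krentel} complete the proof.
\qed
\end{proof}

\subsection{The Polynomial-Time Cases}

We now ask when known solutions help to find a new one. Let $G=\{a_1,\dots,a_m\}\subseteq C$ be nonempty, and let $b\in C$. Call $\rho_1,\dots,\rho_r\in C^m$ \emph{admissible} for an $r$-ary relation $R$ if $(\rho_1[j],\dots,\rho_r[j])\in R$ for every $j$. The language $S[G,b]$ has as its domain all maps $C^m\to C$. Its relations are $Q=\{f:f(a_1,\dots,a_m)=b\}$ and, for each $R\in S^*$,
\[
\widehat R=\{(f_1,\dots,f_r): (f_1(\rho_1),\dots,f_r(\rho_r))\in R\text{ for all admissible }\rho_1,\dots,\rho_r\}.
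\]
The pair $(G,b)$ is \emph{easy} if $S[G,b]$ has a Siggers polymorphism.

\begin{lemma}[cf.\ \cite{GM}]\label{expo}
\begin{enumerate}
\item Let $(G,b)$ be easy. Given an $S^*$-formula $\Psi$, a variable $u$, and for each $a\in G$ a solution with $u=a$, one can in polynomial time find a solution with $u=b$ or determine that none exists.
\item If $(G,b)$ is not easy, then it is $\NP$-hard to decide whether an $S^*$-formula has a solution with $u=b$, even for formulae that have a solution with $u=a$ for every $a\in G$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), replace each relation $R$ in $\Psi$ by $\widehat R$, and add $Q(u)$. A solution of $\Psi$ with $u=b$ gives a solution of the new formula by constant maps. Conversely, let $(f_y)$ solve the new formula, and let $w_j$ be the given solution with $w_j(u)=a_j$. Then $y\mapsto f_y(w_1(y),\dots,w_m(y))$ solves $\Psi$ and has value $b$ at $u$. Apply Proposition~\ref{csp}.

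For (2), reduce from $\SAT(S[G,b])$. Let $J$ be an instance, where we may assume that $Q$ occurs. Take variables $(y,\rho)$ for the variables $y$ of $J$ and all $\rho\in C^m$. Replace $\widehat R(y_1,\dots,y_r)$ by the clauses $R((y_1,\rho_1),\dots,(y_r,\rho_r))$ for all admissible $\rho_1,\dots,\rho_r$. Merge all variables $(y,(a_1,\dots,a_m))$ for which $Q(y)$ is a clause into one variable $u$. The solutions with $u=b$ correspond to the solutions of $J$. Moreover, $(y,\rho)\mapsto\rho[j]$ is always a solution with $u=a_j$.
\qed
\end{proof}

Consider a satisfiable $S^*$-formula with first variable $u$ and a distinguished variable $z$. Let $H$ be the set of values of $u$ in solutions. For $c\in H$ let $\gamma(c)$ be the value of $z$ in the least solution with $u=c$. We call every map $\gamma\colon H\to C$ that arises in this way a \emph{response}. A \emph{switch for $T$} is a response $\gamma\colon H\to C$ together with a nonempty set $G\subseteq H$ such that
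\begin{enumerate}
\item no pair $(G,b)$ with $b\in H\setminus G$ is easy, and
\item exactly one of $\gamma(\min G)$ and $\gamma(\min H)$ lies in $T$.
\end{enumerate}

\begin{lemma}\label{resp}
The set of responses is computable. Hence it is decidable whether $T$ has a switch.
\end{lemma}

\begin{proof}
Let a formula define $\gamma$ on $H=\{h_1,\dots,h_k\}$, and let $s_i$ be its least solution with $u=h_i$. Put $\tau(y)=(s_1(y),\dots,s_k(y))$. Consider the formula with variable set $C^k$ whose solutions are the $k$-ary members of $\Pol$. Order the tuples $\tau(y)$ by their first occurrence, and put the other tuples last. The first variable is $\tau(u)$, and its set of values is $H$ because $H$ is closed.

Let $F$ be the least solution with $F(\tau(u))=h_i$. The $i$-th projection is a candidate. If $F$ differed from it at some $\tau(y)$, then $F(s_1,\dots,s_k)$ would be a solution with $u=h_i$ that is smaller than $s_i$. Therefore $F(\tau(z))=\gamma(h_i)$. So all responses arise from these finitely many ordered formulae with $k\le|C|$.
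\qed
\end{proof}

\begin{theorem}\label{poly}
If $T\cap C=\emptyset$, or if $S$ has a Siggers polymorphism and $T$ has no switch, then $\MinVal(S,T)\in\PT$. Otherwise $\MinVal(S,T)$ is $\NP$-hard or $\coNP$-hard.
\end{theorem}

\begin{proof}
If $T\cap C=\emptyset$, the answer is always negative. Assume $T\cap C\ne\emptyset$.

\emph{Case 1: $S$ has no Siggers polymorphism.}
Fix a positive instance and conjoin an arbitrary $S$-formula on new, earlier variables. This reduces $\SAT(S)$ to our problem.

\emph{Case 2: $S$ has a Siggers polymorphism and $T$ has no switch.}
Let $\Phi$ have the variables $x_1<\dots<x_n=z$. Reject if $\Phi$ is unsatisfiable. Otherwise find a solution and apply $e$ to obtain a solution $t$ over $C$.

For $i=1,\dots,n$ proceed as follows. Let $\Phi_i$ be the $S^*$-formula obtained from $\Phi$ by fixing $x_1,\dots,x_{i-1}$ to their values under $t$. Start with $G=\{t(x_i)\}$. As long as there is $b\notin G$ such that $(G,b)$ is easy and $\Phi_i$ has a solution with $x_i=b$, add $b$ to $G$ and store such a solution. This takes polynomial time by Lemma~\ref{expo}(1). Then replace $t$ by the stored solution with $x_i=\min G$. After the last step accept if $t(z)\in T$.

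Moving $x_i$ to the front of $\Phi_i$ defines a response $\gamma\colon H\to C$. As the earlier variables are fixed,
\[
\gamma(\min H)=\opt(\Phi_i)(z),\qquad \gamma(\min G)=\opt(\Phi_{i+1})(z),
\]
where $\Phi_{n+1}$ has all variables fixed. When step $i$ ends, no $(G,b)$ with $b\in H\setminus G$ is easy. Since there is no switch, the two values are both in $T$ or both outside $T$. Finally, $\opt(\Phi_1)=\opt(\Phi)$ and $\opt(\Phi_{n+1})=t$, so the answer is correct.

\emph{Case 3: there is a switch, consisting of $\gamma\colon H\to C$ and $G$.}
Choose an inclusion-minimal closed set $H'$ with $G\subseteq H'\subseteq H$ such that exactly one of $\gamma(\min G)$ and $\gamma(\min H')$ lies in $T$. Put $b=\min H'$. Then $b\notin G$, so $(G,b)$ is not easy.

Let $(\Psi,u)$ be an instance as in Lemma~\ref{expo}(2). Identify $u$ with the first variable of a fixed formula defining $\gamma$, put the other variables of $\Psi$ after that formula, and require $u\in H'$. The values of $u$ now form a closed set $H''$ with $G\subseteq H''\subseteq H'$. The distinguished variable has the optimal value $\gamma(\min H'')$.

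If $\Psi$ permits $u=b$, this value is $\gamma(b)$. Otherwise $H''$ is a proper subset of $H'$, and by minimality the value lies on the same side of $T$ as $\gamma(\min G)$. With Lemma~\ref{core} we obtain $\NP$-hardness if $\gamma(b)\in T$, and $\coNP$-hardness if $\gamma(b)\notin T$.
\qed
\end{proof}

\begin{corollary}[Trichotomy Theorem for $\MinVal$]\label{tri}
From the ordered domain $D$, the set $S$ and a set $T\subseteq D$, one can compute one of the following statements that is true of $\MinVal(S,T)$:
\begin{enumerate}
\item it is in $\PT$;
\item it is in $\Theta_2^p$ and is $\NP$-hard or $\coNP$-hard;
\item it is $\PT^{\NP}$-complete.
\end{enumerate}
\end{corollary}

Let $D=\{0,1\}$ and $T=\{1\}$. If $S^*$ has no Siggers polymorphism, then by Proposition~\ref{section} all members of $\Pol$ are projections, and $\Lambda=D^2$. Together with Theorem~\ref{easy}, this recovers the second dichotomy of Reith and Vollmer.

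When satisfiability is easy, the trichotomy also gives matching bounds for computing a part of the information in the optimum.

\begin{corollary}
Let $S$ have a Siggers polymorphism. Computing the set of variables whose optimal value lies in $T$ is in $\FP$, or complete for $\FP^{\NP}_{\parallel}$, or complete for $\FP^{\NP}$, under metric reductions.
\end{corollary}

\begin{proof}
For the upper bounds, ask the question $\MinVal(S,T)$ about each variable. The reductions in Case~2 of Theorem~\ref{gap} and Case~3 of Theorem~\ref{poly} produce satisfiable formulae, so they can be combined on disjoint sets of variables. If $\Lambda$ splits $T$, use one formula for each bit of $\opt(\varphi)$. If it does not, but $T$ has a switch, use one formula for each of the parallel queries. In the remaining case the problem is in $\FP$.
\qed
\end{proof}

\section{The Middle Case}

Three elements are enough for a new complexity to appear.

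\begin{example}
Let $D=\{0,1,2\}$, $T=\{2\}$ and $S=\{R\}$, where
\[
R=\{(1,0,0),(0,1,0),(0,0,1),(2,2,2)\}.
\]
The last variable gets the value $2$ exactly if its connected component is unsatisfiable as an instance of 1-in-3 satisfiability. Clauses $R(x,p,q)$ and $R(y,p,q')$ with new variables $p,q,q'$ connect $x$ and $y$ without restricting their Boolean values. Hence $\MinVal(S,T)$ is $\coNP$-complete.
\end{example}

\begin{theorem}
For every $k\ge1$ there are $S$ and $T$ for which $\MinVal(S,T)$ is $\BH_k$-complete and $\MinVal(S,D\setminus T)$ is $\mathrm{co}\BH_k$-complete.
\end{theorem}

\begin{proof}
Let $D=\{0,\dots,k\}\times\{0,1\}$. Call the first component the level, and let elements of higher level be smaller. For $1\le i\le k+1$, let $R_i$ consist of the triples whose entries have a common level $j$ and in which, if $i\le j$, exactly one second component is $1$. Let $T$ be the set of elements of odd level.

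Every formula is satisfiable at level $0$. A connected component receives the largest $j\le k$ such that its clauses with relations $R_1,\dots,R_j$ are jointly satisfiable as a 1-in-3 instance. This gives the upper bounds. For hardness, express the formula $\varphi_i$ of Proposition~\ref{wagner} with $R_i$ on its own variables, and connect all variables with $R_{k+1}$.
\qed
\end{proof}

Let $A$ and $B$ be finite relational structures of the same finite signature, with a homomorphism from $A$ to $B$. The \emph{promise problem} $\mathrm{PCSP}(A,B)$ asks to distinguish formulae satisfiable in $A$ from formulae not satisfiable in $B$; see \cite{BBKO}.

\begin{theorem}\label{promise}
From such $A$ and $B$ with $|A|\ge2$ one can construct $S$ and $T$ with the following properties.
\begin{enumerate}
\item If $\mathrm{PCSP}(A,B)$ is solvable in polynomial time, then $\MinVal(S,T)\in\mathrm{co}\BH_2$.
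\item If $\mathrm{PCSP}(A,B)$ is $\NP$-hard, then $\MinVal(S,T)$ is $\Theta_2^p$-complete.
\end{enumerate}
In particular, $\Theta_2^p$-complete problems occur.
\end{theorem}

\begin{proof}
Add a ternary relation that is 1-in-3 on two elements of $A$ and is the full relation on $B$. This does not change the complexity of the promise problem, since an algorithm may ignore the new clauses. Call a formula \emph{critical} if it is satisfiable in $B$ but not in $A$. Let $W$ be the problem whether a given list of formulae contains a critical one.

Clearly $W\in\Theta_2^p$. Suppose that the promise problem has a polynomial-time algorithm. A formula that it accepts is satisfiable in $B$, so being critical is a $\coNP$ condition. A formula that it rejects is unsatisfiable in $A$, so being critical is an $\NP$ condition. Thus $W$ is the union of an $\NP$ set and a $\coNP$ set, and lies in $\mathrm{co}\BH_2$.

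Suppose instead that the promise problem is $\NP$-hard. Take a list as in Proposition~\ref{wagner}, padded to even length with an unsatisfiable formula. Let $I_i$ be the conjunction, on disjoint variables, of the promise instance for $\varphi_{2i-1}$ and a 1-in-3 instance for $\varphi_{2i}$. Then $I_i$ is critical exactly if $\varphi_{2i-1}$ is satisfiable and $\varphi_{2i}$ is not. Hence $W$ is $\Theta_2^p$-hard.

It remains to make $\MinVal(S,T)$ many-one equivalent to $W$. The domain consists of three disjoint parts, in this order:
\begin{itemize}
\item \emph{colours:} the elements of $A$, the elements of $B$ and a new element $\ell$, which have levels $1$, $2$ and $3$ respectively and are ordered by level;
\item \emph{bits:} $0<1$;
\item \emph{gates:} the triples in $\{1,2,3\}\times\{0,1\}\times\{0,1\}$, ordered lexicographically.
\end{itemize}
Let $T$ contain only the bit $1$. For each relation symbol $R$, the set $S$ contains $R^A\cup R^B\cup\{(\ell,\dots,\ell)\}$. It also contains the relation of having equal level on colours, and the relation $\Gamma$ of all tuples
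\[
\bigl(c,y,z,(j,y,\delta)\bigr)\quad\text{with}\quad j=\mathrm{level}(c),\quad z=(y\vee[j=2])\oplus\delta .
\]
Here $c$ is a colour, $y$ and $z$ are bits, and $[j=2]$ is the truth value of $j=2$.

Given a nonempty list $I_1,\dots,I_m$ on disjoint variables, force the variables of each $I_i$ to have equal level, and choose one of them, $c_i$. Add the clauses $\Gamma(c_i,z_{i-1},z_i,g_i)$. Order the colour variables first, followed by $z_0,g_1,\dots,g_m,z_1,\dots,z_m$. In the optimum, $I_i$ has level $2$ exactly if it is critical, $z_0=0$, and every gate has $\delta=0$. So $z_m=1$ exactly if the list is in $W$.

Conversely, let an $S$-formula be given. The answer is negative if some variable occurs in positions belonging to different parts of the domain, or if the last variable occurs in no bit position. Otherwise delete the unused variables. If two clauses $\Gamma(c,y,z,g)$ and $\Gamma(c',y',z',g)$ share their gate variable, replace the second by $y=y'$, $z=z'$ and equality of the levels of $c$ and $c'$. Merge equal bit variables into the first of them, keeping track of the variable asked about.

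Each gate variable now occurs in a single clause, which determines it from the other three variables without restricting them. Divide the colour variables into connected components with respect to the clauses other than $\Gamma$. The choices for different components and for the bit variables are independent. Colours and gates are both compared by level first, so each component receives its least feasible level. This level is $2$ exactly if the component, without its equal-level clauses, is critical.

The bits are determined by scanning the variables in order. A bit variable that is not yet fixed becomes $0$. A gate variable fixes its $y$ to $0$, unless $y$ is already fixed. It then fixes its $z$ to $y\vee[j=2]$, unless $z$ is already fixed. Which bits are fixed at each moment does not depend on the levels. Hence for every bit we can compute in polynomial time a list of components such that the bit is $1$ exactly if one of them is critical. This is a reduction to $W$.

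For the last assertion take $A=B$ to be the 1-in-3 structure.
\qed
\end{proof}

Thus, unless the Boolean hierarchy collapses, any criterion that separates the $\Theta_2^p$-complete problems $\MinVal(S,T)$ from those in the Boolean hierarchy also separates the $\NP$-hard promise problems from the tractable ones. We know of no such criterion for promise problems, and the finer structure of the middle case remains open.

\end{document}
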